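# Recursive Procedures of Linear Cost That Match Least Squares Without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A recursive estimate of $L$ regression coefficients is constructed with $O(L)$ memory and $O(L)$ operations per observation. For every stationary process with finite second moments it follows the least squares estimate, up to a term of order $1/n$ and a term negligible against the recent errors of least squares itself. This holds almost surely with a delay of an arbitrarily small fixed fraction of the sample, and in probability with a delay of order $\sqrt n$. In the second case the estimate inherits any limit law of least squares, provided that the noise sums have a normalization of power growth under which some moment of positive order is bounded. With finite fourth moments, a companion filter has cumulative squared error within $O(\log n)$ of the minimum, almost surely. The proofs rest on deterministic estimates. These extend to smooth nonlinear equations with invertible mean Jacobian, given any consistent preliminary estimate.**

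## I. Introduction

An adaptive filter with $L$ coefficients can be adjusted by least squares, which in general maintains an $L\times L$ matrix, or by stochastic approximation, which maintains one vector. Györfi [11] showed that the cheaper method is strongly consistent for stationary observations under moment conditions alone. He also noted that it may converge much more slowly than least squares, and the accelerated version he considered brings the matrix back.

This raises the question whether the accuracy of least squares can be had at linear cost under equally general conditions. Averaging the iterates achieves this when the dependence is suitably weak. Under ergodicity alone it can fail, as an example below shows.

We give an affirmative asymptotic answer. The procedure uses only the laws of large numbers that make least squares consistent. It needs no rate in these laws and no knowledge of the covariance matrix. Its error is expressed through the partial sums of the noise. Under a weak moment condition, limit theorems for these sums, Gaussian or not, therefore become limit theorems for the procedure. The same construction treats smooth nonlinear equations and gives logarithmic excess loss for convex criteria. We illustrate it for echo cancellation, filtering in non-Gaussian noise, identification, and classification.

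## II. Efficient Stochastic Approximation for Dependent Observations

Fritz [8] and Györfi [10], [11] proved consistency of linear stochastic approximation by a deterministic argument, in which probability serves only to verify the convergence of certain arithmetic means. Walk and Zsidó [22] weakened their conditions. Kouritzin and Sadeghi [15] obtained almost sure rates in the same spirit.

Efficiency without a matrix gain is due to Ruppert [19] and to Polyak and Juditsky [18]. For dependent data, averaging has been analyzed under martingale or mixing assumptions [12], and for Markov chains satisfying drift conditions or conditions on the Poisson equation [4], [7]. Under ergodicity alone, Györfi and Walk [12] showed that the average with constant gain converges to a possibly biased limit. Frostig *et al.* [9] match empirical risk minimization in one pass for independent data. Finite sample results under Markov and martingale-type dependence appear in [5] and [21]. Every efficiency theorem at linear cost known to us assumes some such structure. The theorem below is deterministic.

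Let $\mathcal H$ be a real separable Hilbert space, for example $R^L$. The $i$th observation is a continuously differentiable map $F_i:\mathcal H\to\mathcal H$. For an unknown point $V^*$ put

$$A_i=F_i'(V^*),\qquad S_n=\sum_{i=1}^nF_i(V^*),\qquad \omega_i(r)=\sup_{\|V-V^*\|\le r}\|F_i'(V)-A_i\|.$$

Assume that, for an operator $A$ with bounded inverse,

$$\lim_n\Big\|\frac1n\sum_{i=1}^nA_i-A\Big\|=0,\tag{1}$$

$$\lim_n S_n/n=0,\tag{2}$$

$$\lim_{r\to0}\limsup_n\frac1n\sum_{i=1}^n\omega_i(r)=0.\tag{3}$$

In the *linear case*, $F_i(V)=A_iV-W_i$. Then (3) is void, and (2) says that the means of the $W_i$ tend to $AV^*$. In the nonlinear case we also assume a preliminary estimate $P_n$, known at time $n$, which tends to $V^*$ however slowly. In the linear case none is needed, and we put $P_n=0$.

For an interval $J$ of integers write $F_J=|J|^{-1}\sum_{i\in J}F_i$. The intervals $D_j=(2^j,2^{j+1}]$, $j\ge0$, are called epochs. Put

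$$\beta(N,r)=\frac2N\max_{n\le N}\Big\|\sum_{i=1}^n(A_i-A)\Big\|+\frac1N\sum_{i=1}^N\omega_i(r).$$

Then

$$|J|\,\|F_J'(V)-A\|\le N\beta(N,r)\qquad\text{if }J\subset(0,N],\ \|V-V^*\|\le r.\tag{4}$$

Moreover, $\beta(N,r)\to0$ as $N\to\infty$ and $r\to0$ in any manner. In the linear case $\beta$ does not depend on $r$.

By (4) there is a closed ball $\mathcal B$ about $V^*$ such that, for $J=(0,n]$ or $J=D_j$ with $n$ or $j$ large,

$$\|F_J'(V)-A\|\le\frac1{2\|A^{-1}\|},\qquad V\in\mathcal B.\tag{5}$$

The map $V\mapsto V-A^{-1}F_J(V)$ thus contracts distances in $\mathcal B$ by the factor $1/2$. It eventually maps $\mathcal B$ into itself, since $F_J(V^*)\to0$. Hence $F_J$ has a unique zero $V_J$ in $\mathcal B$, and

$$\|V-V_J\|\le2\|A^{-1}\|\,\|F_J(V)\|,\qquad V\in\mathcal B.\tag{6}$$

We write $T_j$ for this zero when $J=D_j$, and $\hat V_n$ when $J=(0,n]$. The latter is the *batch estimate*, which we want to match. Both tend to $V^*$, and (4) gives

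$$\hat V_n-V^*=-A^{-1}S_n/n+o(\|S_n\|/n).\tag{7}$$

### *The Procedure*

Let $[y]_r$ denote the projection of $y$ on the closed ball of radius $r$ about the origin. The procedure has four parts, which run simultaneously.

*a) Scale.* Let $t_j$ be unit vectors of which every unit vector is a subsequential limit. In $R^L$, independent uniform directions will do. Put $K_0=4$. During $D_j$ compute $\tau_j=\|F'_{D_j}(P_{2^j})t_j\|^2$, and set

$$K_{j+1}=\lceil\max(K_j,\tau_j,1/\tau_j)\rceil,$$

or $K_{j+1}=K_j$ if $\tau_j=0$. By (4), $\sqrt{\tau_j}-\|At_j\|\to0$. So the $K_j$ are bounded, and they eventually equal a constant

$$K\ge\max(4,\|A\|^2,\|A^{-1}\|^2).\tag{8}$$

If a number $K$ satisfying (8) is known, this part can be omitted.

*b) Inversion.* Given a vector $g$ at time $s$, we approximate $A^{-1}g$ from the observations in $J=(s,s+\ell]$. Let $K$ be the scale at time $s$, and $q=1-K^{-2}$. Starting at $s$, cut off consecutive blocks $J_1,J_2,\dots$ of lengths $\lfloor\ell/(h(h+1))\rfloor$, $h=1,2,\dots$. With $H_h=F'_{J_h}(P_s)$ define

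$$y_0=\big[K^{-1}H_1^Tg\big]_{\|g\|},\qquad y_k=\big[y_{k-1}-K^{-1}H_{2k+1}^TH_{2k}\,y_{k-1}\big]_{q^k\|g\|}.$$

Put $y_k=0$ if $J_{2k+1}$ is empty. The result is $Q_J(g)=\sum_{k\ge0}y_k$.

*c) Working points.* Put $U_0=U_1=0$ and

$$U_{j+2}=\Pi_j\Big(U_j-Q_{D_{j+1}}\big(F_{D_j}(U_j)\big)\Big).$$

In the linear case $\Pi_j$ is the identity. Otherwise it is the projection on the closed ball with center $P_{2^j}$ and radius $\|F_{D_j}(P_{2^j})\|^{1/2}$. Each $U_j$ is known when $D_j$ begins.

*d) Output.* Let $U(1)=0$ and $U(i)=U_j$ for $i\in D_j$. Maintain the means

$$\bar U_m=\frac1m\sum_{i=1}^mU(i),\qquad G_m=\frac1m\sum_{i=1}^mF_i(U(i)).$$

Choose a grid $1=m_1<m_2<\cdots$. For $m_{k+1}\le n<m_{k+2}$ put $m=m(n)=m_k$ and

$$V_n=\bar U_m-Q_{(m_k,m_{k+1}]}(G_m).\tag{9}$$

No operator is ever formed, since a product such as $H_hy$ is accumulated as the observations arrive. The procedure stores a fixed number of vectors. Per observation it uses at most two values of $F_i$ and three products of $F_i'$, or its transpose, with a vector.

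The accuracy of (9) is measured by

$$R_m=\|S_m\|+\sum_{2^j\le m}\|S_{2^j}\|.$$

By (2), $R_m/m\to0$. By (7), up to constant factors and a term $O(1/m)$, the ratio $R_m/m$ is the batch error at time $m$ plus the batch errors at the earlier times $2^j$, weighted by $2^j/m$.

*Theorem 1:* Assume (1)–(3), and in the nonlinear case $P_n\to V^*$. Let $\delta>0$ and $m_{k+1}=\lceil(1+\delta)m_k\rceil$. Then $\liminf_n m(n)/n\ge(1+\delta)^{-2}$ and

$$\|V_n-\hat V_m\|=o(R_m/m)+O(1/m).\tag{10}$$

In particular, $V_n\to V^*$.

In the linear case (1) and (2) are the first two conditions of [11]. Its third condition, on the means of $\|A_i\|^2$, is not needed for this procedure. The operator $A$ need be neither symmetric nor stable.

Several ingredients are classical. Formula (9) is a one-step Newton correction, in the form used in adaptive stochastic approximation [16]. Part b) without its projections is Landweber's iteration [17]. Stochastic approximations of Newton steps without matrices appear in [1] and [6], and growing epochs in [9] and [14].

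The difficulty here is that the procedure cannot know how long a block must be for its mean to be reliable. Part b) avoids needing this knowledge. Each fixed term uses blocks that fill a fixed fraction of the interval, so it eventually becomes accurate. The projections make all later terms harmless, whatever the data.

### *Proof of Theorem 1*

Put $\varepsilon_h=\|H_h-A\|$, and $\varepsilon_h=1$ if $J_h$ is empty.

*Lemma 1:* Under (8), $\|Q_J(g)-A^{-1}g\|\le\eta(J)\|g\|$ for every $g$, where

$$\eta(J)=2\sum_{k\ge0}q^k\min\Big(1,\sum_{h=1}^{2k+1}\varepsilon_h\Big)\le2K^2.\tag{11}$$

*Proof:* The operator $B=I-A^TA/K$ satisfies $0\le B\le qI$. The vectors $y_k^0=B^kA^Tg/K$ have sum $A^{-1}g$ and satisfy $\|y_k^0\|\le q^k\|g\|$. Thus $\|y_k-y_k^0\|\le2q^k\|g\|$ always. Also, the projection defining $y_k$ does not increase the distance to $y_k^0$.

Suppose that $\sum_{h\le2k+1}\varepsilon_h<1$. For $1\le i\le k$,

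$$\|H_{2i+1}^TH_{2i}-A^TA\|\le(\sqrt K+1)(\varepsilon_{2i}+\varepsilon_{2i+1})\le Kq(\varepsilon_{2i}+\varepsilon_{2i+1}),$$

since $K\ge4$. As $\|y_{i-1}\|\le q^{i-1}\|g\|$, it follows that

$$\|y_i-y_i^0\|\le q\|y_{i-1}-y_{i-1}^0\|+q^i(\varepsilon_{2i}+\varepsilon_{2i+1})\|g\|.$$

Starting from $\|y_0-y_0^0\|\le\varepsilon_1\|g\|$, we obtain $\|y_k-y_k^0\|\le q^k\|g\|\sum_{h\le2k+1}\varepsilon_h$. Summation over $k$ proves the lemma. ∎

Suppose that $s\to\infty$ while $\ell/s$ stays bounded away from zero. By (4), $\varepsilon_h\to0$ for each fixed $h$. Dominated convergence in (11) then gives

$$\eta\big((s,s+\ell]\big)\to0.\tag{12}$$

*Lemma 2:* For all large $j$,

$$\|U_{j+2}-T_j\|\le\tfrac18\|U_j-T_j\|.\tag{13}$$

The errors $e_j=\|U_j-V^*\|$ tend to zero, and for a constant $C$ and all $m$,

$$\sum_{2^j<m}2^je_j\le C(1+R_m'),\qquad\text{where } R_m'=\sum_{2^j\le m}\|S_{2^j}\|.\tag{14}$$

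*Proof:* In the nonlinear case $F_{D_j}(P_{2^j})\to0$ by (2) and (5). The balls defining $\Pi_j$ therefore shrink to $V^*$, and $U_j\to V^*$. By (6), for large $j$,

$$\|P_{2^j}-T_j\|\le2\|A^{-1}\|\,\|F_{D_j}(P_{2^j})\|\le\|F_{D_j}(P_{2^j})\|^{1/2}.$$

So in both cases $\Pi_j$ eventually does not increase the distance to $T_j$.

Integrating (4) along the segment from $T_j$ to $U_j$ gives

$$F_{D_j}(U_j)=(A+o(1))(U_j-T_j).$$

In the linear case this requires no information on $U_j$. Lemma 1 and (12) now yield $\|U_{j+2}-T_j\|\le o(1)\|U_j-T_j\|$, which proves (13).

Hence $e_{j+2}\le e_j/8+2\|T_j-V^*\|$, and so $e_j\to0$. By (6) at $V=V^*$,

$$2^{j+2}e_{j+2}\le\tfrac12\,2^je_j+16\|A^{-1}\|\big(\|S_{2^j}\|+\|S_{2^{j+1}}\|\big)$$

for large $j$. Summing over those $j$ with $2^{j+2}<m$ proves (14). ∎

*Lemma 3:* For any grid, let $\eta_n=\eta((m_k,m_{k+1}])$, where $m_k=m(n)$. Then, for a constant $C$,

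$$\|V_n-\hat V_m\|\le\big(C\eta_n+o(1)\big)R_m/m+O(1/m).\tag{15}$$

*Proof:* Define $\rho_m$ by

$$mG_m=S_m+mA(\bar U_m-V^*)+\rho_m.$$

For large $j$, (4) shows that the observations in $D_j\cap(0,m]$ contribute at most

$$2^{j+1}\beta(2^{j+1},e_j)\,e_j\tag{16}$$

to $\|\rho_m\|$. The finitely many earlier observations contribute $O(1)$.

The factor $\beta(2^{j+1},e_j)$ tends to zero, and $R_m'$ is nondecreasing. By (14), $\rho_m=O(1)$ if $R_m'$ is bounded, and $\rho_m=o(R_m')$ otherwise. In either case (14) also gives $m\|G_m\|=O(1+R_m)$. Finally,

$$V_n-V^*=-A^{-1}(S_m+\rho_m)/m+\big(A^{-1}G_m-Q_{(m_k,m_{k+1}]}(G_m)\big).$$

Lemma 1 and (7) complete the proof. ∎

For the grid of Theorem 1, (12) gives $\eta_n\to0$. Thus (15) proves the theorem. ∎

The proof also gives rates when they are available. In the linear case, suppose that the means in (1) and (2) converge at rates $O(n^{-a})$ and $O(n^{-b})$, where $a,b>0$ and $a+b<1$. Then $\varepsilon_h=O(h^2m^{-a})$ uniformly in $h$, so $\eta_n=O(m^{-a})$. By (14), the bound (16) is $O(2^{j(1-a-b)})$. The remainder in (7) is $O(n^{-a-b})$. Hence $\|V_n-\hat V_m\|=O(m^{-a-b})$, the product of the two rates.

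### *Necessity of the Delay*

In the generality of Theorem 1 the relative delay cannot tend to zero, even with unlimited memory.

*Theorem 2:* Let $\mathcal H$ be infinite dimensional, and let $m(n)\le n$ be a given sequence with $m(n)/n\to1$. Consider any deterministic procedure which at time $i$ receives $W_i$ and finitely many products $A_iv$, with vectors $v$ of its choice. There is a linear problem satisfying (1) and (2), with symmetric $I\le A_i\le2I$, for which its output violates (10).

*Proof:* Choose $n_k$ so that $s_k=m(n_k)$ satisfies $s_1\ge3$ and $s_{k+1}\ge2n_k$. We construct orthonormal vectors $\varphi_k$ and numbers $\sigma_k\in\{0,1\}$. Put $W_{s_k}=\sqrt{s_k}\,\varphi_k$, and $W_i=0$ at all other times. Put

$$A=I+\sum_k\sigma_k\varphi_k\varphi_k^T.$$

Let $A_i=A-\sigma_k\varphi_k\varphi_k^T$ for $s_k\le i\le n_k$, and $A_i=A$ otherwise. Condition (1) holds because $(n_k-s_k+1)/s_k\to0$. With $V^*=0$ we have $\|S_n\|^2\le2n$. So (2) holds, and the right side of (10) is $o(m^{-1/2})$.

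Take $\varphi_k$ orthogonal to the earlier $\varphi$'s and to all vectors queried before time $s_k$. Then nothing received up to time $n_k$ depends on $\sigma_k$ or on later choices. We may therefore choose $\sigma_k$ after seeing the output at time $n_k$.

For $m=s_k$,

$$(\hat V_m,\varphi_k)=\frac{\sqrt m}{m+(m-1)\sigma_k}.$$

The two possible values differ by at least $2/(5\sqrt m)$. One of them is at distance at least $1/(5\sqrt m)$ from the corresponding coordinate of the output. Making this choice for every $k$ contradicts (10). ∎

## III. Stationary Observations

For stationary observations a much shorter delay suffices for convergence in probability.

Let $\mathcal H=R^L$, and let $F_1,F_2,\dots$ be stationary with invariant $\sigma$-algebra $\mathcal F$. Let $V^*$ and $A$ be $\mathcal F$-measurable. Conditions (1)–(3) hold almost surely under the following assumptions:

- $F_1(V^*)$ is integrable and $E(F_1(V^*)\mid\mathcal F)=0$.
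- $\sup_{\|V-V^*\|\le r}\|F_1'(V)\|$ is integrable for some $r>0$.
- $A=E(A_1\mid\mathcal F)$ is almost surely invertible.

This follows from the ergodic theorem and, for (3), dominated convergence.

*Theorem 3:* Suppose that (1)–(3) hold almost surely, and in the nonlinear case that $P_n\to V^*$ almost surely. Use the grid $m_k=k^2$, for which $n-m\le4\sqrt n$. Then

$$\|V_n-V^*\|=O\big((1+R_m)/m\big)\to0\qquad\text{a.s.},\tag{17}$$

$$\|V_n-\hat V_m\|\le o_P(1)\,R_m/m+O_P(1/m).\tag{18}$$

Suppose further that, for some positive numbers $b_n$, $p$, $\kappa$ and $C$,

$$\sup_nE\|S_n/b_n\|^p<\infty,\qquad b_k\le C(k/n)^\kappa b_n\quad(k\le n).\tag{19}$$

Then

$$\frac n{b_n}(V_n-\hat V_n)\to0\qquad\text{in probability}.\tag{20}$$

In particular, if one of $n(V_n-V^*)/b_n$, $\ n(\hat V_n-V^*)/b_n$ and $-A^{-1}S_n/b_n$ has a limit law, then all three have that limit law.

*Proof:* Since eventually $\eta_n\le2K^2$, (15) and (7) give (17).

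Fix $h$, and consider the block $J_h$ used in (9). Its position and length are deterministic, and its length tends to infinity. On the event $\|P_m-V^*\|\le r$, and always in the linear case,

$$\varepsilon_h\le\Big\|\frac1{|J_h|}\sum_{i\in J_h}A_i-A\Big\|+\frac1{|J_h|}\sum_{i\in J_h}\omega_i(r).$$

By stationarity, the law of the right side is unchanged if $J_h$ is replaced by $(0,|J_h|]$. After this replacement it is at most $\beta(|J_h|,r)$. Letting $n\to\infty$ and then $r\to0$, we find that $\varepsilon_h\to0$ in probability. The final scale $K$ is almost surely finite, so (11) gives $\eta_n\to0$ in probability. Now (18) follows from (15).

Under (19) we may assume $p\le1$. Then

$$ER_m^p\le E\|S_m\|^p+\sum_{2^j\le m}E\|S_{2^j}\|^p=O(b_n^p).$$

Also $b_n\to\infty$. The difference $S_n-S_m$ has the law of $S_{n-m}$, so it is $O_P(b_{n-m})=o_P(b_n)$. By (18) and (7), both $V_n$ and $\hat V_n$ equal $V^*-A^{-1}S_n/n+o_P(b_n/n)$. ∎

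In particular, $E\|S_n\|^2=O(n)$ implies $\sqrt n(V_n-\hat V_n)\to0$ in probability. The moment condition concerns only the noise at $V^*$. The means of the Jacobians may converge arbitrarily slowly.

A preliminary estimate with a fixed number of stored vectors exists under the usual identifiability condition. Suppose that $F_{D_j}$ converges uniformly on a known compact set $\Theta$ to a continuous $\bar F$ whose only zero in $\Theta$ is $V^*$. Let $c_j\in\Theta$ have every point of $\Theta$ as a subsequential limit, and let $p_0\in\Theta$. Put

$$p_{j+1}=c_j\quad\text{if }\ \|F_{D_j}(c_j)\|\le\tfrac12\|F_{D_j}(p_j)\|,\qquad p_{j+1}=p_j\quad\text{otherwise}.$$

Once the uniform error is at most $\epsilon$, we have $\|\bar F(p_{j+1})\|\le\max(\|\bar F(p_j)\|,3\epsilon)$. If also $\|\bar F(c_j)\|\le\epsilon$, which happens infinitely often, then $\|\bar F(p_{j+1})\|\le5\epsilon$. Hence $p_j\to V^*$, and we may take $P_n=p_j$ for $2^j\le n<2^{j+1}$. This search is slow, and any convergent Robbins–Monro recursion may be used in its place.

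## IV. Cumulative Loss

A filter is also judged by the loss it accumulates while adapting. For squared error, logarithmic excess loss is known for procedures that maintain a matrix [2]. Gradient descent attains it when each single loss is strongly convex [13]. This fails for $((V,X_i)-Y_i)^2$ when $L>1$, and the general bound for gradient descent is then of order $\sqrt n$ [23]. We show that the average curvature in (1) suffices if gradient descent is restarted at the working points.

Let $F_i$ be the gradient of a convex function $f_i$. Put $Z_1=0$. Within the epoch $D_j$ define

$$Z_{2^j+1}=U_j,\qquad Z_{i+1}=U_j+\big[Z_i-\mu_jF_i(Z_i)-U_j\big]_1,\qquad\mu_j=52\sqrt{K_j}\,2^{-j}.$$

The vector $Z_i$ is chosen before the $i$th observation.

*Theorem 4:* Assume (1)–(3), and in the nonlinear case $P_n\to V^*$. Let $M_i=\sup_{\|V-V^*\|\le2}\|F_i(V)\|$, and suppose that $n^{-1}\sum_{i\le n}M_i^2\to\Gamma<\infty$. Then, with $K$ the final scale,

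$$\sum_{i=1}^nf_i(Z_i)-\min_V\sum_{i=1}^nf_i(V)\le\big(26\sqrt K\,\Gamma+o(1)\big)\log_2n.\tag{21}$$

*Proof:* By convexity, $A$ is symmetric and $A\ge\lambda I$, where $\lambda=1/\|A^{-1}\|\ge K^{-1/2}$. For large $n$ the minimum is attained at $u=\hat V_n\in\mathcal B$.

Fix $j_0$ so that for $j\ge j_0$ we have (5), (13), $K_j=K$, $e_j\le1$ and $\|U_j-T_j\|\le1$. Let $n\in D_\nu$ be large enough that $\|U_\nu-u\|\le1$. Put

$$a_j=\|U_j-u\|,\qquad d_j=\|T_j-u\|,\qquad\Delta=\sum_{j=j_0}^{\nu-1}2^jd_j^2.$$

By (13), $a_{j+2}\le(a_j+9d_j)/8$. The inequality $(x+y)^2\le8x^2+\frac87y^2$ then gives $a_{j+2}^2\le\frac18a_j^2+\frac32d_j^2$. Multiplying by $2^{j+2}$ and summing, we obtain

$$\sum_{j=j_0}^{\nu}2^ja_j^2\le12\Delta+O(1).\tag{22}$$

The last term is bounded in $n$ because $u\to V^*$.

Let $J$ be an initial segment of $D_j$, and let $\|w-U_j\|\le1$. Expanding $\|Z_i-\mu_jF_i(Z_i)-w\|^2$, using convexity, and summing gives the usual inequality [23]

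$$\sum_{i\in J}\big(f_i(Z_i)-f_i(w)\big)\le\frac{\|U_j-w\|^2}{2\mu_j}+\frac{\mu_j}2\sum_{i\in J}M_i^2.$$

Apply it with $w=T_j$ in the epochs $j_0\le j<\nu$, and with $w=u$ in $D_\nu\cap(0,n]$. Since $\|U_j-T_j\|^2\le2a_j^2+2d_j^2$, (22) bounds the sum of the first terms on the right by

$$\frac{13\Delta+O(1)}{52\sqrt K}\le\frac\lambda4\Delta+O(1).\tag{23}$$

The second terms sum to at most the right side of (21).

It remains to pass from $T_j$ to $u$. By (5), $F_{D_j}'\ge(\lambda/2)I$ on $\mathcal B$. Since $F_{D_j}(T_j)=0$,

$$\sum_{j=j_0}^{\nu-1}\sum_{i\in D_j}\big(f_i(T_j)-f_i(u)\big)\le-\frac\lambda4\Delta.$$

This cancels the term $\lambda\Delta/4$ in (23). The observations before $D_{j_0}$ contribute $O(1)$. ∎

## V. Least Squares

Let $(X_i,Y_i)$ be stationary in $R^L\times R$, with $E\|X_1\|^2<\infty$ and $E\|X_1Y_1\|<\infty$. Take

$$f_i(V)=\tfrac12\big((V,X_i)-Y_i\big)^2,\qquad A_i=X_iX_i^T,\qquad W_i=X_iY_i.$$

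Since $A_iv=(X_i,v)X_i$, the procedures above use $O(L)$ real registers and $O(L)$ operations per observation.

As in [11], the matrix $A=E(X_1X_1^T\mid\mathcal F)$ may be random and singular. Let $\mathcal H$ be its range, and $\Pi$ the projection on its null space. Then $E(\|\Pi X_i\|^2\mid\mathcal F)=\operatorname{tr}(\Pi A)=0$, so all $X_i$ lie in $\mathcal H$ almost surely. Let $V^*$ be the solution in $\mathcal H$ of

$$AV=E(X_1Y_1\mid\mathcal F).$$

By the ergodic theorem, (1) and (2) hold on $\mathcal H$. For large $n$, $\hat V_n$ is the least squares estimate of minimum norm.

The procedure need not know $\mathcal H$. Let $w_j$ be unit vectors having every unit vector of $R^L$ as a subsequential limit. Take for $t_j$ the normalization of $F'_{D_{j-1}}w_j$, skipping the test if $j=0$ or if this vector vanishes. These $t_j$ lie in $\mathcal H$ and have the property required in a). All working points and outputs then remain in $\mathcal H$. The lemmas apply there on each sample path, and the stationarity argument of Theorem 3 is unchanged.

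*Corollary:* For every stationary sequence with $E\|X_1\|^2<\infty$ and $E\|X_1Y_1\|<\infty$, relation (10) holds almost surely for the geometric grid. For the grid of squares, (17) and (18) hold, and (19) implies (20). If $E\|X_1\|^4$ and $EY_1^4$ are finite, then

$$\sum_{i=1}^n\big((Z_i,X_i)-Y_i\big)^2\le\min_V\sum_{i=1}^n\big((V,X_i)-Y_i\big)^2+O(\log n)\qquad\text{a.s.}$$

For the last assertion, note that $M_i$ is stationary and

$$M_i\le\|X_i\|\big(|Y_i|+(\|V^*\|+2)\|X_i\|\big).$$

Thus the means of $M_i^2$ converge to $E(M_1^2\mid\mathcal F)<\infty$, and Theorem 4 applies.

These results are asymptotic, and their constants depend on the sample path. They do not say that the transient is as short as that of least squares, and bounded memory is known to have a price there [20]. We also do not claim that the constant in (21) equals that of recursive least squares.

## VI. Examples

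Throughout this section $V_n$ uses the grid of squares.

### *Echo Cancellation*

Let $Y_n=(V^*,X_n)+N_n$. The regressors $X_n$, formed from the near-end signal, are stationary and ergodic with finite nonsingular $E(X_1X_1^T)$. The far-end signal $N_n$ is stationary, centered, independent of the regressors, and has bounded spectral density. Conditioning on the regressors gives $E\|S_n\|^2=O(n)$. Hence $\sqrt n(V_n-\hat V_n)\to0$ in probability, whatever the dependence of the near-end signal.

Iterate averaging lacks this property, because the near-end signal may have long pauses. Let $L=1$, let the $N_n$ be independent standard normal variables, and let $X_n\in\{0,1\}$ indicate the points of a stationary renewal process. Consider

$$V_n'=V_{n-1}'+\gamma_nX_n(Y_n-V_{n-1}'),\qquad\bar V_n'=\frac1n\sum_{i=1}^nV_i',$$

with fixed $V_0'$ and any nonincreasing gains $0<\gamma_n\le1$ such that $n\gamma_n\to\infty$.

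Choose $n_k$ with $n_k\gamma_{n_k}\ge32^k$ such that the numbers $\ell_k=\lceil4^{-k}n_k\rceil$ are distinct. Let a gap between renewals equal $\ell_k$ with probability $2^{-k}/\ell_k$, $k\ge1$, and equal one otherwise. The mean gap is at most two. With probability tending to one, the first $\lfloor n_k/4\rfloor$ complete gaps lie in $(0,n_k]$. With probability tending to one they also include a gap of length $\ell_k$, since $n_k2^{-k}/\ell_k\ge2^{k-1}$.

Given the regressors, each $V_n'$ is a constant plus a nonnegative combination of the $N_i$. Its variance $v_n$ is constant during pauses and satisfies $v_n=(1-\gamma_n)^2v_{n-1}+\gamma_n^2$ at renewals. If $s$ is the first renewal, induction gives $v_n\ge\gamma_s\gamma_n/2$ for $n\ge s$.

The iterate is constant throughout the long gap, and all covariances are nonnegative. The conditional variance of the Gaussian variable $\sqrt{n_k}\,\bar V_{n_k}'$ is therefore at least

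$$\frac{\gamma_s\gamma_{n_k}\ell_k^2}{2n_k}\ge\gamma_s2^{k-1}.$$

Thus $\sqrt{n_k}\,|\bar V'_{n_k}-V^*|\to\infty$ in probability. For the same data, $\sqrt n(V_n-V^*)$ is asymptotically normal with the least squares variance $1/EX_1$.

### *Filtering in Impulsive or Long-Memory Noise*

Keep the general regressors of the preceding example. Let the $N_n$ be independent of them and of each other, with characteristic function $e^{-|t|^\alpha}$, $1<\alpha<2$. Given the regressors, $(c,S_n)$ is symmetric stable with scale $\big(\sum_{i\le n}|(c,X_i)|^\alpha\big)^{1/\alpha}$. So (19) holds with $p=1$ and $b_n=n^{1/\alpha}$. By Theorem 3, $n^{1-1/\alpha}A(V_n-V^*)$ converges to the law with characteristic function $\exp(-E|(c,X_1)|^\alpha)$.

For long-memory noise with $E\|S_n\|^2=O(n^{2H})$, $1/2<H<1$, the same theorem gives $n^{1-H}(V_n-\hat V_n)\to0$ in probability. The procedure uses neither $\alpha$ nor $H$.

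### *Identification*

When the disturbance is correlated with the regressors, one uses instruments $\zeta_i\in R^L$ and

$$F_i(V)=\zeta_i\big((V,X_i)-Y_i\big).$$

Let the observations be stationary and ergodic, with $\zeta_1X_1^T$ integrable and $A=E(\zeta_1X_1^T)$ invertible. The eigenvalues of $A$ may lie on both sides of the imaginary axis, in which case the ordinary recursion is unstable. Theorem 3 still applies.

Suppose that the $F_i(V^*)$ are square integrable martingale differences with covariance $\Sigma$. By the central limit theorem for stationary ergodic martingale differences [3], $\sqrt n(V_n-V^*)$ is asymptotically normal with covariance $A^{-1}\Sigma(A^{-1})^T$. This is the limit law of the batch instrumental variable estimate.

### *Linear Classifier*

Let $(X_i,Y_i)$ be stationary and ergodic, with $Y_i=\pm1$ and finite nonsingular $E(X_1X_1^T)$. Take

$$f_i(V)=\log\big(1+e^{-Y_i(V,X_i)}\big),$$

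and suppose that $Ef_1$ has a minimizer $V^*$ in a known ball. For every $V$ we have $\|F_i(V)\|\le\|X_i\|$ and $\|F_i'(V)\|\le\|X_i\|^2$, and the mean Hessian is positive definite. So $V^*$ is the only zero of $EF_1$, and $F_{D_j}\to EF_1$ uniformly on the ball, almost surely.

The preliminary estimate of Section III is therefore available, and Theorems 3 and 4 apply. At cost $O(L)$ per observation, the cumulative logistic loss of $Z_n$ is almost surely within $O(\log n)$ of its minimum. Under (19), $V_n$ is asymptotically equivalent to the empirical risk minimizer. Neither conclusion requires the logistic model to be correct.
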